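# Worst-case rates of deterministic minimax planning against delay attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller sends one of $N$ modes per step to a plant, subject to a minimum dwell time $d$, and an unconstrained attacker chooses at each step a delay between $0$ and $m\ge1$. We ask how accurately a deterministic planner can solve this discounted game with $n$ simulated transitions, in the worst case over plants with rewards in $[0,1]$. For discount factor $\beta$, we show that the optimal error is $\Theta(n^{-\log(1/\beta)/\log\rho})$ in the following cases. If $d=1$, or if $N=2$ and $d\le m$, then $\rho=N$. If $d>m$, then $\rho$ is the larger of the positive roots of $x^d=x^{d-1}+(N-1)2^{m-1}$ and $x^d=x^{d-m-1}+(N-1)2^m$. This covers all problems with two modes and all problems with one-step delays. For the remaining parameters, we give upper and lower bounds whose bases differ by at most a universal factor.

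*Key words:* Switched systems; networked control; minimax search; dwell time; lower bounds.

## 1 Introduction

A networked controller may face an attacker who cannot forge commands but can make them arrive late. Buşoniu, Ben Rejeb, Lal, Morarescu and Daafouz [3] model this as a game between two switching signals and use it in all their experiments. Their algorithm, optimistic minimax search with dwell time (OMSd), extends [1,4]. Its worst-case error after $n$ expansions is

$$O(n^{-\alpha(\rho)}),\qquad \alpha(\rho):=\frac{\log(1/\beta)}{\log\rho}.$$

We call $\rho$ the *base* of the rate. With $N$ modes and unconstrained delays in $\{0,\dots,m\}$, the base in [3] is $\max\{N,m+1\}^2$. Without dwell time, [4] gives $N(m+1)$. We study how far these worst-case rates can be improved for the delay problem.

Lower bounds for general game trees do not answer this question, because the rewards on a delay tree cannot be chosen independently. Many plays apply the same modes to the plant, and some plays dominate others. Simulating each sequence of applied modes only once already gives base $N$.

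Our first result is that, without dwell time, no deterministic planner does better than base $N$, for any $m$. The same holds for two modes whenever the dwell time $d$ is at most $m$.

When $d>m$, even listing the feasible applied sequences can be wasteful. We give a search rule that uses one refutation to discard several switching times, and prove that its rate is optimal among deterministic planners. For one-step delays, the case tested in [3], and $d\ge2$, the optimal base solves $\rho^d=\rho^{d-2}+2(N-1)$.

We do not find the exact base when $N\ge3$ and $2\le d\le m$. There we locate it within universal constant factors. For $d=1$ and $N\ge3$, we also show that randomization, a dwell time on the attacker, and simultaneous moves cannot reduce the base of value estimation below $N-1$. All our rates are worst-case, so the problem-dependent bound of [3] may be better on a particular plant.

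In single-agent planning without dwell time, the optimality of base $N$ is due to Hren and Munos [7]. Merging states reached along different paths is classical, and is analyzed for optimistic planning in [8]. Games under delayed control are studied in [5,6] for explicitly given finite models, where simulation cost does not arise. Our lower bounds use the cancellation argument of Rivest and Vuillemin [10] and the known fact that read-once AND/OR formulas require all their inputs to be read in the worst case, see [11]. Our algorithm uses threshold tests as in [9], and its skips resemble those of string matching [2]. The new elements are the skip rule, the hard plants, and a spanning lemma that makes the cancellation argument work when plays overlap.

Sec. 2 defines the problem and Sec. 3 presents the algorithm. Sec. 4 contains the proofs, Sec. 5 compares the rates with those of OMSd, and Sec. 6 concludes.

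## 2 Problem definition

### 2.1 Delay game

Let $U$ be a set of $N\ge2$ modes, and fix integers $m,d\ge1$ and $\beta\in(0,1)$. At time $k\ge0$ the controller chooses a *command* $u_k\in U$. The attacker sees it and chooses a delay $w_k\in\{0,\dots,m\}$. The *applied mode* is $c_k=u_{k-w_k}$, so in effect the attacker picks any

$$c_k\in\{u_{k-m},\dots,u_k\}.$$

Both agents observe the past. We take $u_k=a_0$ for $k<0$, where $a_0$ is a fixed mode. The dwell-time constraint is that $u_k\neq u_{k-1}$ implies $u_k=\dots=u_{k+d-1}$.

The plant follows $y_{k+1}=g(y_k,c_k)$ from a given $y_0$ and yields rewards $r(y_k,c_k)\in[0,1]$. The controller maximizes $\sum_k\beta^kr(y_k,c_k)$ and the attacker minimizes it. This is the model in Sec. 5 of [3]. Let $v^*$ be the minimax value, $v^*(u)$ the value given $u_0=u$, and $v_K$ the value when only the first $K$ rewards count. Then

$$v_K\le v^*\le v_K+\frac{\beta^K}{1-\beta}.\tag{1}$$

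A planner knows $N,m,d,\beta,a_0,y_0$. A *query* evaluates $g$ and $r$ at one state and mode. An expansion of OMSd costs a bounded number of queries. Define

$$e_{\rm val}(n)=\inf\sup|\hat v-v^*|,\qquad e_{\rm reg}(n)=\inf\sup\,(v^*-v^*(\hat u)).$$

The infima are over deterministic planners that make at most $n$ queries and return an estimate $\hat v$ or a command $\hat u$. The suprema are over plants. Constants in $O,\Omega,\Theta$ may depend on $N,m,d,\beta$.

### 2.2 Target games

We write sequences of applied modes as words. The length of $p$ is $|p|$, and $a^j$ denotes $j$ copies of $a$.

**Definition 1** *In the game with target $W\subseteq U^K$, the controller wins if it can force $c_0\dots c_{K-1}\in W$. Let $D(K)$ be the worst-case number of membership queries to $W$ that a deterministic algorithm needs to decide whether the controller wins.*

Play continues after time $K$ without affecting the outcome. A longer word is considered to be in $W$ if its first $K$ letters are.

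The controller is *settled in $a$* if its last $\max\{d,m\}$ commands equal $a$. Let $R_a(p)\in\{0,1\}$ indicate whether it wins when the word $p$ has been applied and it is settled in $a$.

## 3 Algorithm

For $d\le m$, our planner simulates every feasible word up to a length $K$ and solves the truncated game. In the rest of this section, $d>m$.

Suppose that the controller is settled in $a$ and switches to $b$. It must hold $b$ for $d$ steps, after which it is settled in $b$. During these steps the attacker can produce exactly the words $sb^{d-m}$ with $s\in\{a,b\}^m$. Hence

$$R_a(p)=R_a(pa)\vee\bigvee_{b\ne a}A_{ab}(p),\qquad A_{ab}(p):=\bigwedge_{s\in\{a,b\}^m}R_b(psb^{d-m}).\tag{2}$$

For $|p|\ge K$, all these quantities equal the indicator of $p\in W$. Unrolling (2) therefore gives

$$R_a(p)=\bigvee_{b\ne a}\ \bigvee_{i\ge0}A_{ab}(pa^i).$$

Algorithm 1 computes the inner disjunction with the procedure Switch. It tries the attacks $s$ in increasing order of their number of leading $a$'s. When one succeeds, it skips every switching time that the same attack refutes.

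**Algorithm 1** Skip search for a target $W\subseteq U^K$

```
Win(p, a):
    return the OR of Switch(p, a, b) over b ≠ a

Switch(p, a, b):
    if |p| ≥ K, return whether p ∈ W
    for j = 0, ..., m:
        for each s ∈ {a,b}^m with exactly j leading a's:
            if not Win(p s b^(d−m), b):
                return Switch(p a^(j+1), a, b)
    return true
```

To estimate $v^*$, maintain an interval $[L,L+\Delta]$ containing it, starting from $[0,1/(1-\beta)]$. Take the least $K$ with $\beta^K/(1-\beta)\le\Delta/3$. Let $W$ consist of the words of length $K$ whose discounted return is at least $L+\Delta/3$, and call Win on the empty word and $a_0$.

If the controller wins, discard the lower third of the interval. Otherwise discard the upper third. By (1), the interval still contains $v^*$. Each call carries the plant state and accumulated return of $p$, so it needs at most $d$ new queries.

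## 4 Analysis

### 4.1 Upper bound for long dwell times

For $d>m$, let $\rho_1,\rho_2>1$ be the unique positive solutions of

$$\rho_1^{-1}+(N-1)2^{m-1}\rho_1^{-d}=1,\qquad \rho_2^{-m-1}+(N-1)2^m\rho_2^{-d}=1.\tag{3}$$

The following lemma justifies the skips, and so proves that Algorithm 1 is correct.

**Lemma 2** *Let $d>m$. If $s\in\{a,b\}^m$ starts with $a^j$ and $R_b(psb^{d-m})=0$, then $A_{ab}(pa^i)=0$ for $0\le i\le j$.*

*Proof:* Among command histories ending in $b$, being settled in $b$ is best for the controller. Indeed, any continuation that is admissible after such a history is admissible when settled. Along this continuation, any mode available to the attacker against the settled controller is also available against the other history. So winning strategies transfer to the settled controller.

Count time from the end of $p$, and let the controller switch to $b$ at time $i\le j$. Mode $a$ is available through time $i+m-1$, and $b$ is available at times $i,\dots,d-1$. The attacker can thus still produce $sb^{d-m}$. The command at time $d-1$ is $b$, so the controller loses by the first paragraph. ■

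**Proposition 3** *If $d>m$, both errors are $O(n^{-\alpha(\rho)})$ with $\rho=\max\{\rho_1,\rho_2\}$.*

*Proof:* Suppose Switch skips $\ell=j+1$ steps. It has then tried at most $n_\ell$ attacks, where $n_\ell=2^m-2^{m-\ell}$ for $\ell\le m$ and $n_{m+1}=2^m$. We claim that

$$(N-1)n_\ell\,\rho^{-d}\le1-\rho^{-\ell},\qquad 1\le\ell\le m+1.\tag{4}$$

For $\ell=1$ and $\ell=m+1$, this follows from (3). Let $\ell\le m$. If $\rho\ge2$, then

$$\frac{n_\ell}{1-\rho^{-\ell}}\le2^m\le\frac{n_{m+1}}{1-\rho^{-m-1}}.$$

If $\rho<2$, then

$$n_\ell=n_1\sum_{i<\ell}2^{-i}\le n_1\frac{1-\rho^{-\ell}}{1-\rho^{-1}}.$$

Either way, (4) reduces to one of the two extreme cases.

Let $T_h$ be the largest number of terminal calls generated by Switch when $K-|p|=h$. Then $T_h=1$ for $h\le0$, and otherwise

$$T_h\le\max_\ell\big[(N-1)n_\ell T_{h-d}+T_{h-\ell}\big].$$

By (4) and induction, $T_h\le\rho^{h+d}$ for $h\ge-d$. Every nonterminal call of Switch generates at least two more, directly or through Win. So a target game takes $O(\rho^K)$ queries.

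A test on an interval of width $\Delta$ therefore costs $O(\Delta^{-1/\alpha(\rho)})$. The widths decrease geometrically, so the total cost has the order of the last test. This proves the bound on $e_{\rm val}$.

After its first command, the controller is settled again within $d$ steps without making another choice. Each $v^*(u)$ is thus a minimum of boundedly many terms, each a known return plus a discounted value from a settled position. Estimating all these values gives the bound on $e_{\rm reg}$. ■

### 4.2 Tools for lower bounds

**Lemma 4** *If $D(K)=\Omega(\rho^K)$ with $\rho>1$, then both errors are $\Omega(n^{-\alpha(\rho)})$.*

*Proof:* Take $U=\{1,\dots,N\}$, $y_0=0$ and $g(y,c)=(y+c)/(N+1)$. Different words lead to different states. We may therefore assign an arbitrary reward to the last transition of each word, and a query reveals at most one of these rewards. Unspecified rewards are zero.

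Choose $K=\log_\rho n+O(1)$ with $D(K)>n$. Give reward $1$ to the words of $W\subseteq U^K$. Then $v^*$ is $\beta^{K-1}$ or $0$, according to the winner. No planner can always tell which, so $e_{\rm val}(n)\ge\beta^{K-1}/2$.

For the regret, reward only words of length $K'=2m+1+K$. Give $1/2$ to those containing a mode other than $a_0$ at some time $\le m$, and $1$ to those in $a_0^{2m+1}W$.

Switching at time $0$ has value $\beta^{K'-1}/2$. A first switch at a time in $[1,m]$ earns $0$ against constant delay $m$. A first switch in $[m+1,2m]$ earns $0$ against delay $0$. Hence $v^*(a_0)$ is $\beta^{K'-1}$ or $0$, according to the winner for $W$. A command with regret below $\beta^{K'-1}/2$ reveals this winner. ■

Write $[x]$ for the unit mass at $x$. The next lemma is the cancellation argument of [10].

**Lemma 5** *Let $f$ be a real function of $M$ arguments with finite ranges. Suppose its integral against $\mu_1\otimes\dots\otimes\mu_M$ is nonzero, for some signed measures $\mu_i$ of total mass zero. Then every deterministic algorithm computing $f$ reads all $M$ arguments on some input.*

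*Proof:* Otherwise, summing over the leaves of the decision tree writes $f$ as a sum of functions that each ignore an argument. Each of these has integral zero. ■

For binary arguments and $\mu_i=[1]-[0]$, denote the integral by $\operatorname{top}(f)$. If $f$ and $f'$ are Boolean functions of disjoint nonempty sets of bits, then

$$\operatorname{top}(f\wedge f')=-\operatorname{top}(f\vee f')=\operatorname{top}(f)\operatorname{top}(f').\tag{5}$$

In particular, Lemma 5 applies to every read-once AND/OR formula.

Three of our constructions use *block codes*. Fix $k$ and let $K=k+d+m$. The empty word is a *checkpoint*. A checkpoint $q$ with $|q|<k$ has a prefix-free set of nonempty *blocks* of length at most $d$, and appending a block gives another checkpoint. A checkpoint with $|q|\ge k$ is *terminal* and carries an unknown bit $x_q$. A word of length $K$ *leaves the code* if it has no terminal checkpoint as a prefix. In each construction, membership of a word in $W$ depends on at most one bit.

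### 4.3 Lower bounds for long dwell times

In this subsection, the *mode* of a checkpoint is its last letter, or $a_0$ for the empty word.

**Proposition 6** *If $d>m$, then $D(K)=\Omega(\rho_1^K)$.*

*Proof:* From mode $a$, use the blocks

$$a\qquad\text{and}\qquad bsb^{d-m},\quad b\ne a,\ s\in\{a,b\}^{m-1}.$$

The number $M_k$ of terminal checkpoints satisfies $M_k=M_{k-1}+(N-1)2^{m-1}M_{k-d}$, with $M_k=1$ for $k\le0$. Thus $M_k\ge\rho_1^k$.

Put in $W$ every word that leaves the code. A word through a terminal checkpoint $q$ of mode $a$ is in $W$ exactly when $x_q=1$ or $c_{|q|+m-1}\ne a$. Against a controller settled in $a$ at $q$, the attacker can apply $a$ at that time. So $R_a(q)=x_q$.

Call the controller *ahead* at a checkpoint if its last command differs from the checkpoint's mode $a$. We show by backward induction that it then wins. Let $t$ be the length of the checkpoint. If the checkpoint is terminal, holding the last command forces $c_{t+m-1}\neq a$. Otherwise the controller repeats its last command at time $t$, and there are two cases.

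- If $c_t=a$, it is ahead at the next checkpoint.
- If $c_t=b\ne a$, it holds through time $t+d-2$ and commands a mode other than $b$ at time $t+d-1>t$. This is admissible because its commands at times $t-1,\dots,t+d-2$ agree. Either the word leaves the code, or the controller is ahead at the next checkpoint, whose mode is $b$.

Now let the controller be settled in $a$ at a nonterminal checkpoint $q$ of mode $a$. If it switches and the attacker applies $a$, it is ahead at $qa$ and wins. Hence (2) becomes

$$R_a(q)=R_a(qa)\vee\bigvee_{b\ne a}\ \bigwedge_{s\in\{a,b\}^{m-1}}R_b(qbsb^{d-m}).$$

The winner is given by a read-once formula in all $M_k$ bits, and Lemma 5 applies. ■

**Proposition 7** *If $d>m$, then $D(K)=\Omega(\rho_2^K)$.*

*Proof:* From mode $a$, use the blocks

$$a^{m+1}\qquad\text{and}\qquad sb^{d-m},\quad b\ne a,\ s\in\{a,b\}^m.$$

They are prefix-free, since letter number $m+1$ determines the length. As before, (3) shows that there are at least $\rho_2^k$ terminal checkpoints.

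This time, words that leave the code are outside $W$. A word through a terminal checkpoint $q$ of mode $a$ is in $W$ exactly when $x_q=1$ and $c_{|q|+m}\ne a$. A settled controller can force the second condition by switching at once, but not by switching later. So

$$R_a(q)=x_q,\qquad R_a(qa)=0\qquad(q\text{ terminal}).\tag{6}$$

We prove by backward induction that $\operatorname{top}(R_a(q))=\pm1$ for every checkpoint $q$ of mode $a$. Here the arguments are the bits at or below $q$. For nonterminal $q$, (2) gives

$$1-R_a(q)=\big(1-R_a(qa^{m+1})\big)\prod_{b\ne a}\prod_{j=0}^m\big(1-A_{ab}(qa^j)\big).\tag{7}$$

Without the factors having $j\ge1$, each successor checkpoint occurs exactly once, and (5) completes the induction. It remains to show that these factors do not change the integral.

*Case $m\ge2$.* We show that $A_{ab}(qa^j)=0$ for $1\le j\le m$. Count time from the end of $q$. After a switch at time $j$, mode $a$ is available through time $j+m-1$, and $b$ is available from $j$ through $j+d+m-1$.

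- If $j<m$, the attacker applies $b$ at time $j$ and $a$ at time $m$. The word leaves the code.
- If $j=m$, the attacker produces $a^mb\,ab^m$. For $d\ge m+2$, this leaves the code at time $m+1$. For $d=m+1$, it reaches a checkpoint of mode $b$ and continues with $ab^m$. This continuation leaves the code, or fails the terminal condition if the checkpoint is terminal.

*Case $m=1$.* Let $q_b=qab^{d-1}$, which is a successor checkpoint. Then

$$A_{ab}(q)=R_b(qb^d)R_b(q_b),\qquad A_{ab}(qa)=R_b(q_bb)R_b(qa^2b^{d-1}).$$

Expand the product of the factors with $j=1$ in (7). Every additional term contains $R_b(q_bb)$ for some $b$. Since $R_b(q_bb)\le R_b(q_b)$ by (2), we may replace $R_b(q_b)$ by $1$ in that term. The term then depends on the bits at or below $q_b$ only through $R_b(q_bb)$.

If $q_b$ is terminal, the term vanishes by (6). Otherwise it ignores the bits at or below $q_ba^d$. In both cases its integral is zero.

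Lemma 5, applied at the root, finishes the proof. ■

### 4.4 Short dwell times

We now seek a lower bound in which every word of a given length matters, so no words can be set aside as leaving a code. We work instead with all command histories at once.

Let $d\le m$ and $P=U^m$. A *buffer* $B\in P$ lists the last $m$ commands, oldest first. Command $u$ is admissible after $B$ if $u=B_m$ or the last $d$ letters of $B$ agree. The next buffer is $B\cdot u=(B_2,\dots,B_m,u)$. Define a preorder by

$$B'\succeq B\iff B'_i\in\{B_i,\dots,B_m\}\ \text{ for all }i.$$

An *upset* is an upward closed subset of $P$. Comparable buffers have the same last letter, so the sets $P_u=\{B:B_m=u\}$ partition $P$ into upsets.

**Lemma 8** *Let $S$ be an upset. From buffer $B$, the controller can force the next $m$ applied modes to form a word in $S$ if and only if $B\in S$.*

*Proof:* Constant delay $m$ produces the word $B$, whatever the controller does. If the controller holds $B_m$, every word the attacker can produce is $\succeq B$. ■

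For upsets $(S_c)_{c\in U}$, let

$$\Phi_u((S_c))=\{B:\ u\text{ is admissible after }B,\ \ B\cdot u\in S_c\text{ for all }c\in\{B_1,\dots,B_m,u\}\},$$

and let $\Phi=\bigcup_u\Phi_u$. These sets are upsets. Indeed, if $B'\succeq B$, then $B'$ admits every command that $B$ admits, contains no new letter, and satisfies $B'\cdot u\succeq B\cdot u$.

If $S_c$ is the set of winning buffers after the applied word $pc$, then $\Phi((S_c))$ is the set of winning buffers after $p$.

Let $V$ be the space of signed measures of total mass zero on the set of upsets. Extend $\Phi$ multilinearly, so that $\Phi((\mu_c))$ is the image of the product measure $\bigotimes_c\mu_c$.

**Lemma 9** *If $d=1$, or if $N=2$ and $d\le m$, the measures $\Phi((\mu_c))$ with all $\mu_c\in V$ span $V$.*

*Proof:* Let $V'\subseteq V$ be their span. Multiply measures by the bilinear extension of $[S][S']=[S\cup S']$, with unit $[\emptyset]$.

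Call $Q$ *$u$-realizable* if $Q=\Phi_u((T_c))$ for some upsets $T_c\subseteq P_u$. We need two kinds of such sets.

First, the set $F_u$ of buffers admitting $u$ is $u$-realizable, by taking all $T_c=P_u$.

Second, every upset $Q\subseteq P_u$ is $u$-realizable. Let $T_c$ be the upward closure of $\{B\cdot u: B\in Q,\ c\text{ occurs in }B\}$. Clearly $Q\subseteq\Phi_u((T_c))$. Conversely, take $B'\in\Phi_u((T_c))$ and use the condition for $c=B'_1$. It gives $B\in Q$ containing $B'_1$, with $B'\cdot u\succeq B\cdot u$. Since $B_m=u$, these two facts say that $B'\succeq B$. So $B'\in Q$.

Now choose for each $u$ a $u$-realizable set $Q_u$, with witnesses $T_{c,u}$. Put

$$S_c=\bigcup_uT_{c,u},\qquad\mu_c=[S_c]-[S_c\setminus P_c].$$

The set $\Phi_u$ depends only on the intersections $S_c\cap P_u$. Removing $P_u$ from $S_u$ makes $\Phi_u$ empty and leaves the other $\Phi_{u'}$ unchanged. Therefore

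$$\prod_{u\in U}\big([Q_u]-[\emptyset]\big)=\Phi((\mu_c))\in V'.\tag{8}$$

The space $V$ is spanned by the measures $[S]-[\emptyset]$. Writing $\nu_u=[S\cap P_u]-[\emptyset]$, we have

$$[S]-[\emptyset]=\sum_{\emptyset\ne E\subseteq U}\ \prod_{u\in E}\nu_u.$$

It suffices to show that each product on the right lies in $V'$.

*Case $d=1$.* Here $F_u=P$. Every $\nu\in V$ satisfies $\nu[P]=0$, so multiplying it by $[P]-[\emptyset]$ only changes its sign. Apply (8) with $Q_u=S\cap P_u$ for $u\in E$ and $Q_u=P$ otherwise.

*Case $U=\{a,b\}$.* By (8), $\nu_a\nu_b\in V'$. By symmetry, it remains to treat $[Q]-[\emptyset]$ for a nonempty upset $Q\subseteq P_a$. Such a set contains $a^m$. Let $T_a,T_b\subseteq P_a$ realize $Q$. Then

$$\Phi(T_a,T_b)=Q,\qquad\Phi(T_a,\emptyset)=\{a^m\},\qquad\Phi(\emptyset,T_b)=\Phi(\emptyset,\emptyset)=\emptyset.$$

Taking $\mu_c=[T_c]-[\emptyset]$ shows that $[Q]-[\{a^m\}]\in V'$. Finally, $a^m\in F_b$, so (8) gives

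$$[\{a^m\}]-[\emptyset]=-\big([\{a^m\}]-[\emptyset]\big)\big([F_b]-[\emptyset]\big)\in V'.$$

Adding these two measures completes the proof. ■

**Proposition 10** *If $d=1$, or if $N=2$ and $d\le m$, then $D(k+m)\ge N^k$.*

*Proof:* Assign an upset $S_q$ to each $q\in U^k$, and let $W=\bigcup_q qS_q$. By Lemma 8, $S_q$ is the set of winning buffers after $q$. The set $S$ of winning buffers at the root is obtained by composing $\Phi$ along the tree.

By Lemma 9, multilinearity and induction on $k$, the images at the root of the measures $\bigotimes_q\mu_q$, with $\mu_q\in V$, span $V$. The indicator of $a_0^m\in S$ has integral $1$ against $[P]-[\emptyset]\in V$. Hence it has nonzero integral against one of these images. By Lemma 5, on some input all $N^k$ sets $S_q$ must be queried. ■

### 4.5 Convergence rates

**Theorem 11** *For deterministic planners and an unconstrained attacker with maximum delay $m\ge1$, both $e_{\rm val}(n)$ and $e_{\rm reg}(n)$ are $\Theta(n^{-\alpha(\rho)})$ in the following cases:*

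$$\rho=\begin{cases}N&\text{if }d=1,\text{ or if }N=2\text{ and }d\le m,\\ \max\{\rho_1,\rho_2\}&\text{if }d>m.\end{cases}$$

*Proof:* The lower bounds follow from Lemma 4 and Propositions 6, 7 and 10. For $d>m$, the upper bound is Proposition 3. Otherwise, $O(N^K)$ queries determine the truncated game, and hence $v^*$ and all $v^*(u)$ to within $\beta^K/(1-\beta)$. ■

Both roots are needed. By (3), $\rho_2\ge\rho_1$ exactly when $\sum_{i=0}^m\rho_1^{-i}\le2$. This always holds for $m=1$. For fixed $N$ and $m\ge2$, it fails once $d$ is large.

**Remark 1** When $m=1$, the delay matters only at the controller's switching times, which are at least $d$ steps apart. Theorem 11 then also holds if the attacker has a dwell time of at most $d$.

For the parameters not covered by Theorem 11, we obtain a weaker result.

**Theorem 12** *Let $N\ge3$ and $2\le d\le m$. Put $J=\min\{N,\lceil m/d\rceil\}$ and $\sigma=N^{1/d}J^{1-1/d}$. There are $\rho_-,\rho_+>1$, with $\rho_-\ge\sigma/3$ and $\rho_+\le7\sigma$, such that both errors are $\Omega(n^{-\alpha(\rho_-)})$ and $O(n^{-\alpha(\rho_+)})$.*

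*Proof:* For the upper bound we count feasible words. If $J=N$, there are at most $N^K=\sigma^K$ of length $K$. Otherwise divide time into epochs of $Jd\ge m$ steps, each containing at most $J$ switches.

For each epoch, record the set of modes switched to and the final command. Given the earlier records, there are at most $(eN/J)^J(J+1)\le(2eN/J)^J$ possibilities. Given all records, each applied mode has at most $2J+1\le3J$ possibilities. Feasible words therefore grow with base at most

$$3J(2eN/J)^{1/d}\le3\sqrt{2e}\,\sigma<7\sigma.$$

For the lower bound, take $i=\max\{2,\lceil J/2\rceil\}$. Then $N-i\ge N/3$ and $(i-1)d\le m$. We use blocks of length $d$ and call the first letter of a block its *leader*. Mode $a_0$ counts as a leader preceding the first block.

Let $H(q)$ be the set of the last $i$ leaders in $q$, or all of them if there are fewer. The blocks at $q$ are the words $bs$ with $b\notin H(q)$ and $s\in H(qb)^{d-1}$. After the first $i-1$ blocks, there are $(N-i)i^{d-1}$ choices per block. So there are $\Omega(\rho_-^k)$ terminal checkpoints, with

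$$\rho_-=\big((N-i)i^{d-1}\big)^{1/d}\ge\max\{\sigma/3,\sqrt2\}.$$

To define $W$, let $q$ be the last checkpoint on a word, $t=|q|$, and $a$ the last leader in $q$.

- If $q$ is terminal, the word is in $W$ exactly when $x_q=1$ or $c_{t+m-1}\ne a$.
- If $q$ is nonterminal and $c_t\notin H(q)$, the word is in $W$.
- If $q$ is nonterminal and $c_t\in H(q)$, the word is in $W$ exactly when $c_{t+m-1}\ne a$ or $c_{t+m}\notin H(q)$.

Call the controller *ahead* at a nonempty checkpoint $q$ if its last $d$ commands equal some $u\ne a$. It then wins, by backward induction. If $q$ is terminal, it holds $u$. Otherwise it commands and holds some $u'\in H(q)\setminus\{a\}$. If $c_t\in H(q)$, it wins because $c_{t+m-1}\in\{u,u'\}$. If not, it either wins by the second rule or is ahead at the next checkpoint.

Let $R(q)$ indicate a win at $q$ when the commands in every earlier block were equal to that block's leader. At terminal checkpoints, $R(q)=x_q$.

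At other checkpoints, commanding a mode in $H(q)$ loses. The attacker applies it at once and uses delay $m$ afterwards. Since $m\ge2$, this gives $c_{t+m-1}=a$ and $c_{t+m}\in H(q)$.

Commanding $b\notin H(q)$ locks the controller for $d$ steps, and there are three cases.

- If $c_t\in H(q)$, the controller wins by holding $b$.
- If $c_t\notin H(q)$ and $c_t\neq b$, it wins by the second rule or is ahead at the next checkpoint.
- If $c_t=b$, the attacker can produce every block $bs$, because $(i-1)d\le m$. Any other continuation is in $W$.

Thus $R(q)=\bigvee_{b\notin H(q)}\bigwedge_sR(qbs)$. This is a read-once formula, and Lemmas 4 and 5 apply. ■

### 4.6 Randomized planners and weaker attackers

The experiments in [3] also include an attacker with a dwell time and one who does not see the current command. Simulating all words gives base $N$ in these settings too. For $d=1$, little more is possible.

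**Proposition 13** *Let $d=1$ and $N\ge3$. Every randomized planner making at most $n$ queries has worst-case expected value error $\Omega(n^{-\alpha(N-1)})$. This remains true if the attacker has any dwell time (its initial choice not counting as a switch), and if moves are simultaneous, with the value taken in mixed strategies.*

*Proof:* Let $K=k+m$ and $c_{-1}=a_0$. We construct a losing target $W_0$ and $(N-1)^k$ words $q\in U^k$ such that each $W_q=W_0\cup qU^m$ is winning.

For $m=1$, let $t$ be the first time with $c_t=c_{t-1}$. Let $W_0$ consist of the words with $t<k$ and $c_{t+1}\ne c_t$. Take the words $q$ for which $a_0q$ has no equal adjacent letters. The controller commands the letters of $q$, and holds its current command from the first time it is not applied. This forces $W_q$.

For $m\ge2$, reserve a mode $z\ne a_0$. Let $t$ be the smaller of $k$ and the first time $z$ is applied. Let $W_0$ consist of the words with $c_{t+m-1}\ne c_{t-1}$, and take $q\in(U\setminus\{z\})^k$. The controller commands the letters of $q$. After the first time $j<k$ with $c_j\ne u_j$, if there is one, it commands $z$ forever. Then $t\ge j+1$, and $c_{t+m-1}$ is either $z$ or, only if $t=j+1$, the mode $u_j$. In both cases it differs from $c_{t-1}$, so the controller forces $W_q$.

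For either construction, the attacker avoids $W_0$ by using delay $0$ through time $t$ and delay $m$ afterwards. This requires one switch and no knowledge of the current command.

Use the plants of Lemma 4, with $k$ least such that $(N-1)^k\ge2n$. On $W_0$, some set $qU^m$ goes unqueried with probability at least $1/2$. On that event the planner behaves identically on $W_0$ and $W_q$. Its expected error on one of them is therefore at least $\beta^{K-1}/4$. ■

## 5 Comparison with optimistic search

The pendulum problems of [3] have $N=3$ and $m=1$. The table evaluates the bases for these parameters and an unconstrained attacker. Admissible command sequences grow with base $\lambda$, where $\lambda^d=\lambda^{d-1}+N-1$. The full tree of OMSd grows with base $(m+1)\lambda$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Worst-case base in [3] | 9 | 9 | 9 | 9 |
| Growth of the full OMSd tree | 6 | 4 | 3.39 | 3.09 |
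| Optimal base (Theorem 11) | 3 | 2.24 | 1.80 | 1.60 |

For $d=1$, the convergence exponent of [3] can thus be doubled, and no deterministic planner can improve it further. The next example shows that for long dwell times OMSd itself is slower, so refining its analysis would not close the gap.

**Example 14** *A constant plant.* Let all rewards be $1/2$. The lower bound of OMSd at the root is the smallest accumulated return over the leaves of an explored subtree. This subtree has one child at each expanded max node and all $m+1$ children at each expanded min node. For the bound to be within $\beta^k$ of the value, all its leaves must lie at least $k-O(1)$ time steps deep. This takes $\Omega((m+1)^k)$ expansions.

The root interval of OMSd therefore has width $\Omega(n^{-\alpha(m+1)})$ for every $d$. Skip search certifies width $O(n^{-\alpha(\rho)})$ on every plant, and $\rho\to1$ as $d\to\infty$. The ratio of the two exponents is unbounded. □

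**Remark 2** Skip search can also beat the enumeration of distinct feasible words. For $m=1$ and $d\ge2$, all concatenations of the blocks $b^d$ and $a^ib^{d-1}$ are feasible, where $a$ is the current mode, $b\ne a$ and $i\ge1$. For $N=d=2$, they grow with base about $1.80$, the largest root of $x^3-x^2-2x+1$. The optimal base is $\sqrt3\approx1.73$.

## 6 Conclusions and future work

We have determined the optimal worst-case rate of deterministic planning against an unconstrained delay attacker when the controller has no dwell time, when its dwell time exceeds the maximum delay, and when it has two modes.

The exact base for $N\ge3$ and $2\le d\le m$ remains open, as do the exact rates for randomized planners and for general attacker dwell times. Our hard plants have scalar, stable, affine modes but irregular rewards, so a uniform smoothness assumption may allow faster rates.
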